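# A Martingale-Free Convergence Proof for Node-Fault-Injection Training of an RBF Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sum, Leung and Ho used the Gladyshev Theorem to show that on-line training of an RBF network under injected multinode fault, with or without weight decay, converges with probability one to the minimizer of a regularized squared error. The samples are drawn independently and uniformly from a finite data set, the fault rate is below one, the step sizes are square summable but not summable, and the matrix in the formula for the limit is invertible. This paper gives a short, self-contained proof under the same assumptions. Convergence follows from one telescoping sum and the cube of a triangle inequality. No martingale, stopping time, maximal inequality or stochastic approximation theorem is used.

## 1 Introduction

Switching off hidden nodes at random during training is a long-standing way to make a neural network tolerate faults [3, 15]. It can be combined with weight decay [4], and it is now widely known as dropout [16]. For a radial basis function (RBF) network, Sum, Leung and Ho [17] proved that both the plain and the weight decay algorithm converge almost surely, and they identified the objective functions. Without weight decay, the objective is the batch-mode one of [9].

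The proof in [17], like that in its sequel [7], checks the hypotheses of the Gladyshev Theorem [6] and leaves the convergence itself to that theorem. The shortest earlier route known to us is Gladyshev's own, usually presented through the Robbins–Siegmund Theorem [14]; see [12, 19, 20] for recent accounts. It turns the squared error into a supermartingale, so it rests on the martingale convergence theorem. Another approach rests on a generalized strong law of large numbers [8].

In this paper, the theorems of [17] are proved directly and under the original assumptions, which are listed in Sections 2 and 3. Let $r_t$ be the distance from the weight vector to its claimed limit, and let $\mu_t$ be the step size. The usual mean square estimate shows that $\sum_t\mu_t r_t^2$ is finite almost surely. In one step, $\min(r_t,1)^3$ can rise by at most a constant times $\mu_t r_t^2+\mu_t^2$. Its total rise is therefore finite, so once it is small at a late time, it stays small.

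The ingredients have precedents. The mean square estimate is classical [6]. It is also known that a slowly varying nonnegative sequence tends to zero if it is summable against non-summable weights; see Alber, Iusem and Solodov [1] and Bertsekas and Tsitsiklis [2]. For averages, this idea goes back to Davenport, Erdős and LeVeque [5]. The closest works are those of Mairal [11], Orabona [13], and Li and Milzarek [10], who use it in stochastic optimization together with martingale convergence. Taking the cube is the discrete form of an argument from adaptive control [18]: if $f$ is square integrable and $f'$ is bounded, then $(f^3)'$ is integrable. The contribution here is to apply that device to the truncated error, which removes both the martingale theory and the analysis of excursions from the proof.

The two algorithms are defined in Section 2 and the theorems are stated in Section 3. Section 4 contains the proof and compares it with the earlier ones. Section 5 concludes.

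## 2 RBF training with node fault injection

Fix a data set $\mathcal D=\{(x_k,y_k)\}_{k=1}^N$. An RBF network with $M$ hidden nodes and weight vector $\theta\in R^M$ computes $f(x,\theta)=\phi^T(x)\theta$. Here $\phi=(\phi_1,\dots,\phi_M)^T$ and

$$\phi_i(x)=\exp\left(-\frac{\|x-c_i\|^2}{\sigma}\right),$$

with fixed centers $c_i$ and width $\sigma>0$.

At step $t=0,1,2,\dots$, a pair $(x_t,y_t)$ is drawn uniformly from $\mathcal D$. Each node $i$ is faulty ($\beta_{t,i}=1$) with probability $p$, and normal ($\beta_{t,i}=0$) otherwise. All these draws are independent. A faulty node outputs zero, so the hidden layer produces the vector $\tilde\phi(x_t)$ with entries $(1-\beta_{t,i})\phi_i(x_t)$. We write $\omega_t=(x_t,y_t,\beta_t)$.

The step sizes are any fixed numbers satisfying

$$\mu_t\ge0,\qquad \sum_t\mu_t=\infty,\qquad \sum_t\mu_t^2<\infty. \tag{1}$$

The initial vector $\theta(0)$ is arbitrary and fixed. A random initial vector independent of the draws is then covered by Fubini's theorem.

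### 2.1 Multinode fault injection training

The first algorithm applies the least mean squares rule to the faulty network:

$$\theta(t+1)=\theta(t)+\mu_t\big(y_t-\tilde\phi^T(x_t)\theta(t)\big)\tilde\phi(x_t). \tag{2}$$

### 2.2 Weight decay-based multinode fault injection training

The second algorithm also shrinks the weights, with a decay constant $\lambda\ge0$:

$$\theta(t+1)=\theta(t)+\mu_t\left\{\big(y_t-\tilde\phi^T(x_t)\theta(t)\big)\tilde\phi(x_t)-\lambda\theta(t)\right\}. \tag{3}$$

## 3 Main Results

Let

$$H_\phi=\frac1N\sum_{k=1}^N\phi(x_k)\phi^T(x_k),\qquad Y=\frac1N\sum_{k=1}^Ny_k\phi(x_k),$$

and let $Q_g$ be the diagonal matrix with the same diagonal as $H_\phi$. The two statements below are Theorems 2 and 3 of [17]. Both assume the sampling of Section 2, step sizes satisfying (1), and $0\le p<1$.

Both also assume that the inverse in the formula for $\theta^*$ exists. Section 4.1 shows that this is automatic if $p>0$ or $\lambda>0$. If $p=\lambda=0$, it means that $H_\phi$ is invertible.

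### 3.1 Multinode fault injection training

**Theorem 1.** *Under the assumptions above, the weights generated by (2) converge with probability one to*

$$\theta^*=[H_\phi+p(Q_g-H_\phi)]^{-1}Y.$$

*This vector is the unique minimizer of*

$$\mathcal L(\theta|\mathcal D)=\frac1N\sum_{k=1}^N(y_k-f(x_k,\theta))^2+p\,\theta^T(Q_g-H_\phi)\theta.$$

### 3.2 Weight decay-based multinode fault injection training

**Theorem 2.** *Under the assumptions above, the weights generated by (3) with $\lambda\ge0$ converge with probability one to*

$$\theta^*=A^{-1}Y,\qquad A=H_\phi+p(Q_g-H_\phi)+\frac{\lambda}{1-p}I. \tag{4}$$

*This vector is the unique minimizer of*

$$\mathcal L(\theta|\mathcal D)=\frac1N\sum_{k=1}^N(y_k-f(x_k,\theta))^2+\theta^T\left\{p(Q_g-H_\phi)+\frac{\lambda}{1-p}I\right\}\theta. \tag{5}$$

## 4 Proof of Theorems

Theorem 1 is the case $\lambda=0$ of Theorem 2, so one proof serves for both.

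### 4.1 Mean update and objective function

This part is the computation of [17]. Write (3) as

$$\theta(t+1)=\theta(t)-\mu_t\,g(\theta(t),\omega_t),\qquad g(\theta,\omega)=(\tilde\phi\tilde\phi^T+\lambda I)\theta-y\tilde\phi.$$

One node is normal with probability $1-p$, and two distinct nodes are both normal with probability $(1-p)^2$. Hence $E[y\tilde\phi]=(1-p)Y$ and $E[\tilde\phi\tilde\phi^T]=(1-p)^2H_\phi+p(1-p)Q_g$. For each fixed $\theta$, this gives

$$E\,g(\theta,\omega)=(1-p)(A\theta-Y)=(1-p)A(\theta-\theta^*). \tag{6}$$

The matrix $A=(1-p)H_\phi+pQ_g+\frac{\lambda}{1-p}I$ is a sum of positive semidefinite matrices. The second is positive definite if $p>0$, because every $\phi_i$ is positive. The third is positive definite if $\lambda>0$. In the remaining case, the first is positive definite by assumption. So the smallest eigenvalue $a$ of $(1-p)A$ is positive.

Expanding (5) yields

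$$\mathcal L(\theta|\mathcal D)=\frac1N\sum_{k=1}^Ny_k^2-2Y^T\theta+\theta^TA\theta=\mathcal L(\theta^*|\mathcal D)+(\theta-\theta^*)^TA(\theta-\theta^*).$$

Thus $\theta^*$ is the unique minimizer, and the mean update direction (6) equals $\frac{1-p}{2}\nabla\mathcal L$.

Finally, $g$ is affine in $\theta$ and $\omega$ takes finitely many values. So there is a constant $K$ such that

$$\|g(\theta,\omega)\|\le K(1+\|\theta-\theta^*\|)\qquad\text{for all }\theta,\omega. \tag{7}$$

### 4.2 Convergence with probability one

**Step 1: square the error.** Put $r_t=\|\theta(t)-\theta^*\|$ and $m_t=E\,r_t^2$. Each $m_t$ is finite, since $\theta(t)$ takes finitely many values. The update gives

$$r_{t+1}^2=r_t^2-2\mu_t(\theta(t)-\theta^*)^Tg(\theta(t),\omega_t)+\mu_t^2\|g(\theta(t),\omega_t)\|^2.$$

Take expectations. Since $\omega_t$ is independent of $\theta(t)$, (6) and (7) give

$$m_{t+1}\le m_t-2a\mu_tm_t+2K^2\mu_t^2(1+m_t).$$

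As $\mu_t\to0$, there is a $T$ with $2K^2\mu_t\le a$ for all $t\ge T$. For these $t$,

$$a\mu_tm_t\le m_t-m_{t+1}+2K^2\mu_t^2. \tag{8}$$

Summing gives $a\sum_{t\ge T}\mu_tm_t\le m_T+2K^2\sum_t\mu_t^2<\infty$. By monotone convergence, $\sum_t\mu_tr_t^2$ has finite expectation. Therefore

$$\sum_t\mu_tr_t^2<\infty\qquad\text{with probability one.} \tag{9}$$

**Step 2: cube the error.** Fix a run of the algorithm on which the sum in (9) is finite, and put $s_t=\min(r_t,1)$. Then

$$s_{t+1}\le s_t+2K\mu_t. \tag{10}$$

Indeed, this is trivial if $r_t\ge1$, and otherwise it follows from the triangle inequality and (7). Cubing (10) and using $s_t\le1$ gives

$$s_{t+1}^3\le s_t^3+d_t,\qquad d_t=6K\mu_ts_t^2+12K^2\mu_t^2+8K^3\mu_t^3.$$

By (9) and (1), $\sum_td_t<\infty$. Adding these inequalities from time $n$ onward, we obtain

$$\sup_{t\ge n}s_t^3\le s_n^3+\sum_{t\ge n}d_t. \tag{11}$$

Since $\sum_t\mu_t=\infty$, (9) forces $\liminf_n s_n=0$. So the right side of (11) is arbitrarily small for suitable $n$. Hence $s_t\to0$, that is, $\theta(t)\to\theta^*$. This proves Theorems 1 and 2. **Q.E.D.**

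### 4.3 Comparison with earlier proofs

Written out for this problem, the supermartingale proof [6, 12, 14, 19] also uses Section 4.1, the estimate of Step 1, and the fact that $\liminf r_t=0$. To pass from the lower limit to the limit, it then needs three more things:

1. the version of (8) conditional on the past;
2. the observation that $r_t^2+2K^2\sum_{j\ge t}\mu_j^2$, for $t\ge T$, is a nonnegative supermartingale;
3. the convergence theorem or the maximal inequality for such processes.

The third item carries the difficulty, and its standard proofs use upcrossings or optional stopping. Step 2 replaces all three items by (10) and (11), which involve no probability.

Convergence can also be deduced from Step 1 by quoting the sequence lemma of [1] or, for positive step sizes, Theorem 2.1(ii) of [10]. Results of this kind are usually proved by contradiction, by constructing two interlaced sequences of crossing times and estimating each excursion between them. The direct bound (11) makes that construction unnecessary.

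## 5 Conclusions

The convergence theorems of Sum, Leung and Ho, together with their objective functions, have been proved from first principles. The step sizes need only satisfy (1); they need not be monotone or small at the start. Boundedness of the weights is neither assumed nor proved separately, and the only limit theorem in the convergence argument is monotone convergence.

The saving comes from the bound (7). Because the data set is finite, that bound holds for every sample and every fault pattern, whereas the Gladyshev Theorem uses it only in mean square. The argument is thus a proof of the two training theorems, and no claim is made about the Gladyshev Theorem in its full generality.
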